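\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\PO}{\mathcal{P}(\Om)}
\newcommand{\PPO}{\mathcal{P}(\mathcal{P}(\Om))}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\VSW}{\mathrm{VSW}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\kh}{\widehat\kappa_R}
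\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Feature Complexity of\\ Vertical Sliced Wasserstein Distances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The vertical sliced Wasserstein ($\VSW$) distance compares meta-measures through Gaussian-process slices. Implementations replace each slice by a combination of $R$ features, and for random Fourier features the resulting error was left open. We determine how small this error can be. For $p\ge2$ and \emph{every} pair of kernels, we prove that the worst-case error in $\VSW_p^p$ is equivalent, up to a logarithmic factor, to the worst-case error in the \emph{unsquared} maximum mean discrepancy (MMD). We then establish three limits, each attained up to logarithms. A covariance error $\varepsilon$ can cost $\sqrt\varepsilon$. Random Fourier features can have bias $R^{-1/2}$, even when they are redrawn for every slice and hence unbiased for the squared MMD. Finally, for a kernel of smoothness $s$ in dimension $d$, no method based on $R$ continuous features has error below the order $R^{-1/2-s/d}$. Karhunen--Lo\`eve truncation misses this optimum by a factor $\sqrt R$.
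\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

Collections of point clouds and labeled datasets can be modeled as \emph{meta-measures} $\bbP\in\PPO$, that is, as laws of random probability measures. \citet{akbari} compare two of them by integrating each inner measure against a Gaussian process $f\sim\mathrm{GP}(0,\kappa)$ and averaging the resulting one-dimensional transport costs. This defines the vertical sliced Wasserstein distance $\VSW_p$. Their metric and statistical guarantees concern exact Gaussian slices, whereas their algorithms use $R$ random Fourier features (RFF), at a cost linear in $R$. It therefore matters how large $R$ has to be.

\noindent\textbf{Feature approximations of kernels.}
RFF approximate a kernel uniformly on a compact set at rate $R^{-1/2}$ \citep{rahimi,sriperumbudur}. This controls the squared MMD, which is linear in the kernel \citep{sutherland}. Relative guarantees for kernel distances between points of a manifold are given by \citet{dutta}, and \citet{bach} shows that kernel eigenvalues govern the best feature counts for function approximation and quadrature. These results do not apply to VSW, which sorts arbitrarily many correlated Gaussian variables and is not even a Lipschitz function of the kernel.

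\noindent\textbf{Gaussian comparison and typical projections.}
If two centered Gaussian vectors in $\R^N$ have covariances within $\varepsilon$ entrywise, their expected maxima differ by $O(\sqrt{\varepsilon\log N})$ \citep{chatterjee}. Here $N$ would be the number of inner measures, and we want bounds free of it. \citet{diaconis} study random projections of a point set through the second moment of their empirical characteristic function, and \citet{nadjahi} use the near-Gaussianity of such projections to approximate sliced distances. We use the same second moment to compare two slicing laws, with no assumption on the data.

\textbf{We identify the quantity that governs the feature error of VSW.} Let $\eta$ be the largest difference between the MMDs of two kernels, over all pairs of inner measures. For $p\ge2$ and kernels of unit scale, the largest difference between the two values of $\VSW_p^p$ lies between $c_p\eta$ and $C_p\eta\log^{(p+1)/2}(e/\eta)$. Thus a direction of MMD-length $\eta$ that the features miss costs $\eta^2$ in the squared MMD, but it costs $\eta$ in $\VSW_2^2$. Our contributions are:
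\begin{enumerate}[leftmargin=15pt]
\item We prove this \textbf{two-sided transfer theorem}, with constants depending only on $p$ (Theorem~\ref{thm:transfer}).
\item We show that covariance error transfers to $\VSW_p$ with H\"older exponent exactly $1/2$, for every $p\ge1$ and around every kernel (Theorem~\ref{thm:cov}).
\item We show that the worst-case RFF error is $R^{-1/2}$ up to logarithms, in any dimension, whether the basis is shared or redrawn for each slice (Theorem~\ref{thm:rff}).
\item We prove a lower bound for all methods based on $R$ continuous features, linear or not, and construct features that attain it up to logarithms for Sobolev kernels (Theorem~\ref{thm:features} and Corollary~\ref{cor:sobolev}).
\end{enumerate}

The closest earlier result is \citet[Prop.~D.2]{akbari}. It bounds the change in $\VSW_p^p$ through a sup-norm coupling of two slicing laws, and it yields convergence of Karhunen--Lo\`eve (KL) truncations. Remark~C.4 of that paper notes that this does not cover RFF and leaves a quantitative transfer from covariances to distances open. Theorems~\ref{thm:cov} and~\ref{thm:rff} answer that question. Theorem~\ref{thm:transfer} gives, up to the logarithm, the best bound that can replace their Proposition~D.2 for Gaussian slices and $p\ge2$.

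\section{Background and standing assumptions}
\label{sec:background}

\noindent\textbf{Spaces and kernels.}
Let $\Om$ be a compact metric space, give $\PO$ and $\PPO$ their weak topologies, and write $\ip{f}{v}=\int f\dd v$. Positive constants $c_p,C_p$ depend only on $p$, $C$ is absolute, and all may change from line to line. We set $\gamma_p=\E|Z|^p$ for $Z\sim\mathcal N(0,1)$.

\begin{assumption}
Every kernel $\kappa$ is continuous, symmetric and positive semidefinite, and $\mathrm{GP}(0,\kappa)$ has a continuous version.
\end{assumption}

We do not require universality, so kernels $\sum_{r\le R}g_r\otimes g_r$ with $g_r\in C(\Om)$ are allowed. We say that these have \emph{rank at most $R$}.

\noindent\textbf{Sliced distances.}
For a law $\sigma$ on $C(\Om)$ with finite sup-norm moments and a fixed $p\ge1$, put
\[
\V^\sigma(\bbP,\bbQ):=\VSW_p^{\sigma}(\bbP,\bbQ)^p:=\E_{f\sim\sigma}\,\W_p^p\big((P_f)_\#\bbP,(P_f)_\#\bbQ\big),\qquad P_f(\mu)=\ip{f}{\mu}.
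\]
We write $\kappa$ in place of $\sigma$ when $\sigma=\mathrm{GP}(0,\kappa)$. The powered quantity $\V^\sigma$ is what Monte Carlo slicing estimates, and for $p=2$ it is the objective of the particle flow of \citet{akbari}. We study
\[
\Err_p(\sigma,\sigma'):=\sup_{\bbP,\bbQ\in\PPO}\big|\V^\sigma(\bbP,\bbQ)-\V^{\sigma'}(\bbP,\bbQ)\big|.
\]
By dominated convergence $\V^\sigma$ is weakly continuous, so finitely supported $\bbP,\bbQ$ suffice in this supremum.

\noindent\textbf{MMD geometry.}
Let $\B=\{\mu-\nu:\mu,\nu\in\PO\}$. This convex symmetric set consists of the signed measures of mass zero and total variation at most $2$. Let $\ip{u}{v}_\kappa=\iint\kappa\dd u\dd v$, so that $\norm{\mu-\nu}_\kappa$ is the MMD and $\ip fv\sim\mathcal N(0,\norm v_\kappa^2)$. Define the \emph{diameter} and the \emph{MMD distortion}
\[
D_\kappa:=\max_{v\in\B}\norm v_\kappa,\qquad
\eta(\kappa,\kappa'):=\max_{v\in\B}\big|\norm v_\kappa-\norm v_{\kappa'}\big|.
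\]
The definition \citep[cf.][Prop.~B.1]{akbari} and the product coupling give, respectively,
\begin{equation}
\label{eq:dirac}
\V^\kappa(\delta_\mu,\delta_\nu)=\gamma_p\norm{\mu-\nu}_\kappa^p,\qquad \V^\kappa(\bbP,\bbQ)\le\gamma_pD_\kappa^p .
\end{equation}

\noindent\textbf{Random Fourier features.}
Let $\Om$ be a compact subset of $\R^d$ or a torus, and let $\kappa$ be translation invariant with $\kappa(x,x)=1$. Let $\xi_1,\dots,\xi_R$ be independent copies of $\xi(x)=\sqrt2\cos(\ip\omega x+b)$, where $\omega$ follows the spectral measure of $\kappa$ and $b$ is independent and uniform on $[0,2\pi]$. Then $\E[\xi\otimes\xi]=\kappa$. A slice is $R^{-1/2}\sum_rZ_r\xi_r$, with independent standard normal $Z_r$.

If the basis is \emph{shared} by all slices, the slicing law is Gaussian with the random kernel $\kh=R^{-1}\sum_r\xi_r\otimes\xi_r$. If the basis is \emph{fresh} for every slice, as in Algorithm~1 of \citet{akbari}, the slicing law is a mixture $\sigma_R$ with $\V^{\sigma_R}=\E\,\V^{\kh}$.

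\noindent\textbf{KL truncation.}
Fix a fully supported $\iota\in\PO$. Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $\kappa$ on $L^2(\iota)$, with $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. Keeping $R$ terms of $f=\sum_j\sqrt{\lambda_j}Z_j\varphi_j$ gives a process $f_{\le R}$ with kernel $\kappa_{\le R}$. Its coupling error $e_R:=\E\norm{f-f_{\le R}}_\infty$ tends to zero \citep[Lem.~D.3]{akbari}.

\section{Our results: The feature complexity of VSW}
\label{sec:results}

\subsection{Transfer from MMD and from covariances}

The first result holds for each pair of kernels separately.

\begin{theorem}
\label{thm:transfer}
Let $p\ge2$, $D=\max(D_\kappa,D_{\kappa'})$ and $\eta=\eta(\kappa,\kappa')>0$. Then
\[
c_p\,D^{p-1}\eta\;\le\;\Err_p(\kappa,\kappa')\;\le\;C_p\,D^{p-1}\eta\,\log^{(p+1)/2}(eD/\eta).
\]
The lower bound holds for every $p\ge1$. The upper bound remains valid if $\eta$ and $D$ are replaced by any upper bounds for them satisfying $0<\eta\le D$.
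\end{theorem}

For the upper bound we choose a coupling that depends on $\bbP$ and $\bbQ$, and whose displacement is small only in \emph{operator norm}. A single projected inner measure may move by much more than $\eta$. The main step, Lemma~\ref{lem:char}, shows that the characteristic function of the projected population still moves by only $O(\lambda\eta)$ at frequency $\lambda$.

When only the covariance error is known, the optimal bound has no logarithm.

\begin{theorem}
\label{thm:cov}
Let $p\ge1$, $\varepsilon=\norm{\kappa-\kappa'}_\infty$ and $D=\max(D_\kappa,D_{\kappa'})$. Then
\[
\sup_{\bbP,\bbQ}\big|\VSW_p^{\kappa}(\bbP,\bbQ)-\VSW_p^{\kappa'}(\bbP,\bbQ)\big|\le C_p\sqrt\varepsilon,
\qquad
\Err_p(\kappa,\kappa')\le C_pD^{p-1}\sqrt\varepsilon .
\]
If $\Om$ is infinite, then for every $\kappa$ and every $\varepsilon>0$ there is $\kappa'$ with $\norm{\kappa-\kappa'}_\infty=\varepsilon$ for which both inequalities are reversed, with $c_p$ in place of $C_p$.
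\end{theorem}

The remaining lower bounds come from one example with two atoms. Fix $\bbQ=\frac12\delta_{\mu_0}+\frac12\delta_{\mu_1}$ and define the \emph{mixture gap}
\[
J^\sigma(\mu,\nu):=\tfrac12\V^\sigma(\delta_\mu,\bbQ)+\tfrac12\V^\sigma(\delta_\nu,\bbQ)-\V^\sigma\big(\tfrac12\delta_\mu+\tfrac12\delta_\nu,\bbQ\big).
\]

\begin{lemma}
\label{lem:gap}
For $p\ge2$ and every kernel $\kappa$,
\[
c_p\norm{\mu_0-\mu_1}_\kappa^{p-1}\norm{\mu-\nu}_\kappa\;\le\;J^\kappa(\mu,\nu)\;\le\;C_pD_\kappa^{p-1}\norm{\mu-\nu}_\kappa .
\]
\end{lemma}

For $p=2$ the gap equals $\frac12\E|\ip f{\mu-\nu}\ip f{\mu_0-\mu_1}|$. Sorting therefore exposes a first absolute moment of $\ip f{\mu-\nu}$, and matching covariances does not match this moment.

\subsection{Random Fourier features}

A covariance error of order $R^{-1/2}$ gives the rate $R^{-1/4}$ in Theorem~\ref{thm:cov}, and no bound in terms of that error alone can do better. The true rate of RFF is faster.

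\begin{theorem}
\label{thm:rff}
Let $p\ge2$ and $R\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item For every $d$, $\Om$ and translation-invariant $\kappa$ as in Section~\ref{sec:background},
\[
\Err_p(\sigma_R,\kappa)\;\le\;\sup_{\bbP,\bbQ}\,\E\big|\V^{\kh}(\bbP,\bbQ)-\V^\kappa(\bbP,\bbQ)\big|\;\le\;C_p\,\frac{\log^{(p+2)/2}(2R)}{\sqrt R}.
\]
\item Let $\kappa(x,y)=e^{-|x-y|^2/(2\ell^2)}$, and let $\Om\subset\R^d$ contain a segment of length $C_pR\ell$. Then
\[
\Err_p(\sigma_R,\kappa)\ge c_p/\sqrt R .
\]
This is witnessed by meta-measures with at most two atoms, each atom a uniform point cloud.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=2$, fresh features are exact on every pair of Dirac meta-measures, because $\E\kh=\kappa$. Part~(ii) shows that two atoms already create a bias of order $R^{-1/2}$, which no number of slices removes. In the worst case, redrawing the basis gains at most a logarithmic factor over sharing it. The domain in (ii) grows with $R$; Corollary~\ref{cor:sobolev} gives the same lower bound for a fixed kernel on a fixed domain.
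\end{remark}

\subsection{Arbitrary features}

We now allow any continuous summary of an inner measure by $R$ numbers, followed by any computation. This includes every kernel of rank at most $R$, as well as nonlinear set encoders.

\begin{theorem}
\label{thm:features}
Let $p\ge2$ and $R\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item For every continuous $z:\PO\to\R^R$ and every function $A:\mathcal P(\R^R)^2\to\R$,
\[
\sup_{\bbP,\bbQ}\big|A(z_\#\bbP,z_\#\bbQ)-\V^\kappa(\bbP,\bbQ)\big|\;\ge\;c_p\,D_\kappa^{p-1}\sqrt{\lambda_{R+2}} .
\]
\item Let $r_1,\dots,r_R$ be independent copies of $f-f_{\le R}$. The kernel
$\kappa'=\kappa_{\le R}+R^{-1}\sum_jr_j\otimes r_j$
has rank at most $2R$ and satisfies $\E\,\eta(\kappa,\kappa')\le Ce_R/\sqrt R$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:transfer}, doubling the number of features thus improves the KL coupling error $e_R$ by a factor $\sqrt R$, up to logarithms, simultaneously for all $\bbP,\bbQ$. At the level of MMD the two parts use classical ideas from the theory of widths: the Borsuk--Ulam argument of \citet{devore}, and the gain from random sections \citep{pajor}. The new ingredients are Lemma~\ref{lem:gap} and Theorem~\ref{thm:transfer}, which carry them to VSW.

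The statements of this section are proved in Appendix~\ref{app:proofs}.

\section{An example: Sobolev kernels}
\label{sec:example}

Let $\Om=(\R/2\pi\mathbb Z)^d$ with the uniform measure $\iota$, let $s>0$, and consider the periodic Mat\'ern kernel
\[
\kappa(x,y)=\sum_{k\in\mathbb Z^d}\tau_k\cos\ip k{x-y},\qquad \tau_k\propto(1+|k|^2)^{-s-d/2},\quad\sum_k\tau_k=1 .
\]
We use the trigonometric eigenbasis. Implicit constants in $\lesssim$ and $\asymp$ depend on $p,s,d$.

\begin{corollary}
\label{cor:sobolev}
For $p\ge2$ and $R\ge2$, the following bounds hold up to such constants.
\begin{center}
\upshape
\begin{tabular}{llll}
\toprule
Features & Error & Lower bound & Upper bound\\
\midrule
KL truncation & $\Err_p(\kappa_{\le R},\kappa)$ & $R^{-s/d}$ & $R^{-s/d}$\\
Random Fourier & $\Err_p(\sigma_R,\kappa)$ & $R^{-1/2}$ & $R^{-1/2}\log^{(p+2)/2}R$\\
Best possible & $\inf_{\operatorname{rank}\kappa'\le R}\Err_p(\kappa',\kappa)$ & $R^{-1/2-s/d}$ & $R^{-1/2-s/d}\log^{(p+2)/2}R$\\
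\bottomrule
\end{tabular}
\end{center}
The last lower bound holds for all methods of Theorem~\ref{thm:features}(i).
\end{corollary}

Hence RFF beat KL truncation when $s<d/2$, KL truncation beats RFF when $s>d/2$, and the optimal rate is the product of the two. The proof is in Appendix~\ref{app:sobolev}.

\begin{remark}[Comparison with sup-norm couplings]
If $f'$ takes values in a fixed $R$-dimensional space, optimality of the KL expansion gives $\E\norm{f-f'}_\infty^2\ge\sum_{j>R}\lambda_j\asymp R^{-2s/d}$ under every coupling. With the optimal features, the distances therefore converge nearly $\sqrt R$ times faster than the slices themselves can.
\end{remark}

\section{Conclusion and Future work}

For $p\ge2$, approximating $\VSW_p^p$ uniformly by changing the kernel is, up to a logarithm, the same problem as approximating the unsquared MMD uniformly. We obtained matching lower and upper exponents for covariance perturbations, for RFF, and, for Sobolev kernels, for KL truncation and the best possible features.

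Three questions remain. We do not know whether any logarithm is needed in Theorem~\ref{thm:transfer}. For $p<2$, and for the unpowered distance between nearby meta-measures, we determine the sharp covariance transfer but not the sharp RFF rate. Finally, our bounds concern values of the objective, and we prove nothing about its particle gradients.

\appendix

\section{Background}
\label{app:background}

Besides textbook facts, we use two random matrix inequalities.

\begin{lemma}[{\citealp[Lem.~1]{oliveira}}]
\label{lem:oliveira}
Let $Y_1,\dots,Y_R$ be i.i.d.\ in $\R^N$, with $|Y_1|\le M$ almost surely and $\norm{\E Y_1Y_1^\top}_{\mathrm{op}}\le1$. For all $t\ge0$,
\[
\Pr\Big(\Big\|\frac1R\sum_rY_rY_r^\top-\E Y_1Y_1^\top\Big\|_{\mathrm{op}}\ge t\Big)\le(2R)^2\exp\Big(-\frac{Rt^2}{16M^2+8M^2t}\Big).
\]
\end{lemma}

\begin{lemma}[{\citealp{schechtman}; \citealp[Thm.~1.1]{liaw}}]
\label{lem:deviation}
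Let $G$ be an $R\times N$ matrix with independent standard normal entries, $g\sim\mathcal N(0,I_N)$, and $T\subset\R^N$ bounded. Then
$\E\sup_{x\in T}\big||Gx|-\sqrt R\,|x|\big|\le C\,\E\sup_{x\in T}|\ip gx|$.
\end{lemma}

\section{Proofs of the Statements in Section~\ref{sec:results}}
\label{app:proofs}

\subsection{The upper bound in Theorem~\ref{thm:transfer}}

The first lemma constructs the coupling. It combines the minimax exchange of \citet{paty} with the choice of basis that \citet{fuchs} use for quantum fidelity; see \citet{alfonsi} for the Gaussian setting.

\begin{lemma}
\label{lem:coupling}
Let $K,K'$ be positive semidefinite matrices with $\big|\sqrt{h^\top Kh}-\sqrt{h^\top K'h}\big|\le\eta|h|$ for all $h$. There is a centered, jointly Gaussian pair $(X,X')$ with $\Cov X=K$, $\Cov X'=K'$ and $\Cov(X-X')\preceq\eta^2I$.
\end{lemma}

\begin{proof}
Adding $tI$ to both matrices preserves the hypothesis. Letting $t\downarrow0$ and using compactness of the joint covariances, we may assume $K,K'\succ0$.

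The matrices $\Cov(X-X')$ of jointly Gaussian couplings form a compact convex set $\mathcal K$. By the minimax theorem,
\[
\min_{Q\in\mathcal K}\norm Q_{\mathrm{op}}=\max_{\Sigma\succeq0,\ \tr\Sigma=1}\ \min_{Q\in\mathcal K}\tr(\Sigma Q).
\]
The inner minimum is continuous in $\Sigma$, so it suffices to bound it by $\eta^2$ when $\Sigma\succ0$.

Put $A=\Sigma^{1/2}K\Sigma^{1/2}$, $A'=\Sigma^{1/2}K'\Sigma^{1/2}$ and $T=A^{-1/2}(A^{1/2}A'A^{1/2})^{1/2}A^{-1/2}$. Then $T$ is symmetric positive definite and $TAT=A'$. So if $X\sim\mathcal N(0,K)$, then $X'=\Sigma^{-1/2}T\Sigma^{1/2}X$ has covariance $K'$. Let $(u_k)$ be an orthonormal eigenbasis of $T$ and $h_k=\Sigma^{1/2}u_k$. Then $\ip{h_k}{X'}$ is a positive multiple of $\ip{h_k}X$, and $\sum_kh_kh_k^\top=\Sigma$. Hence
\[
\tr\big(\Sigma\Cov(X-X')\big)=\sum_k\Big(\sqrt{h_k^\top Kh_k}-\sqrt{h_k^\top K'h_k}\Big)^2\le\eta^2\sum_k|h_k|^2=\eta^2. \qedhere
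\]
\end{proof}

In the next lemma, norms and inner products of random variables are those of $L^2$.

\begin{lemma}
\label{lem:char}
Let $(Y_i,Y_i')_{i\le N}$ be centered and jointly Gaussian, and put $d_{ij}=\norm{Y_i-Y_j}$ and $d_{ij}'=\norm{Y_i'-Y_j'}$. Let $m$ be a positive probability vector such that
\begin{equation}
\label{eq:hypY}
\Big\|\sum_ix_i(Y_i-Y_i')\Big\|^2\le\eta^2\sum_i\frac{x_i^2}{m_i}\quad\text{for all }x\in\R^N,
\qquad
\sum_{i,j}m_im_j(d_{ij}-d_{ij}')^2\le\eta^2 .
\end{equation}
If $0\le a_i\le2m_i$ for all $i$, then for every $\lambda>0$,
\[
\E\Big|\sum_ia_i\big(e^{\ii\lambda Y_i}-e^{\ii\lambda Y_i'}\big)\Big|^2\le5\lambda^2\eta^2 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\lambda=1$. Put $U_i=(Y_i+Y_i')/2$ and $H_i=(Y_i'-Y_i)/2$. The left side is $\sum_{i,j}a_ia_j\Gamma_{ij}$, where, with $z=U_i-U_j$,
\[
\Gamma_{ij}=e^{-\norm{z-(H_i-H_j)}^2/2}+e^{-\norm{z+(H_i-H_j)}^2/2}-e^{-\norm{z-(H_i+H_j)}^2/2}-e^{-\norm{z+(H_i+H_j)}^2/2}.
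\]
The norms in the first two terms are $d_{ij}$ and $d_{ij}'$. Apply $x+y=(\sqrt x-\sqrt y)^2+2\sqrt{xy}$ to the first two exponentials and $x+y\ge2\sqrt{xy}$ to the last two. The parallelogram law gives
\[
\Gamma_{ij}\le\big(e^{-d_{ij}^2/4}-e^{-d_{ij}'^2/4}\big)^2+4\,e^{-(\norm z^2+\norm{H_i}^2+\norm{H_j}^2)/2}\sinh\ip{H_i}{H_j}.
\]
Since $x\mapsto e^{-x^2/4}$ is $\frac12$-Lipschitz, it follows that
\[
\Gamma_{ij}\le\tfrac14(d_{ij}-d_{ij}')^2+4\ip{H_i}{H_j}\,k_{ij},
\]
where
\[
k_{ij}:=e^{-\norm{U_i-U_j}^2/2}\;e^{-(\norm{H_i}^2+\norm{H_j}^2)/2}\;\sum_{n\ge0}\frac{\ip{H_i}{H_j}^{2n}}{(2n+1)!}.
\]
As $a_ia_j\le4m_im_j$, the terms $\frac14(d_{ij}-d'_{ij})^2$ contribute at most $\eta^2$.

Each of the three factors of $k$ is a positive semidefinite matrix, so $k$ is too, by Schur's product theorem. Moreover $k_{ii}\le1$, because $\sinh x\le xe^x$ for $x\ge0$. Write $k_{ij}=\sum_l\phi_l(i)\phi_l(j)$. By \eqref{eq:hypY},
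\[
\sum_{i,j}a_ia_j\,4\ip{H_i}{H_j}k_{ij}=\sum_l\Big\|\sum_ia_i\phi_l(i)(Y_i'-Y_i)\Big\|^2\le\eta^2\sum_i\frac{a_i^2k_{ii}}{m_i}\le4\eta^2 . \qedhere
\]
\end{proof}

To pass from characteristic functions to transport costs, we use
\[
S_M(\alpha,\alpha'):=\sup_{|t|\le M}\Big|\int(y-t)_+\dd(\alpha-\alpha')(y)\Big| .
\]

\begin{lemma}
\label{lem:stoploss}
Let $p\ge2$, and let $\alpha,\alpha',\beta$ be finitely supported probability measures on $[-M,M]$. Then $|\W_p^p(\alpha,\beta)-\W_p^p(\alpha',\beta)|\le C_pM^{p-1}S_M(\alpha,\alpha')$.
\end{lemma}

\begin{proof}
Take optimal Kantorovich potentials $(\psi,\chi)$ for $(\alpha,\beta)$, with
$\psi(x)=\min_{y\in\operatorname{supp}\beta}\{|x-y|^p-\chi(y)\}$.
They are feasible for $(\alpha',\beta)$, so $\W_p^p(\alpha,\beta)-\W_p^p(\alpha',\beta)\le\int\psi\dd(\alpha-\alpha')$.

On $[-M,M]$ the function $\psi$ is $p(2M)^{p-1}$-Lipschitz. Since $p\ge2$, the function $\frac12p(p-1)(2M)^{p-2}x^2-\psi(x)$ is convex there. Thus $\psi$ is a difference of two convex $C_pM^{p-1}$-Lipschitz functions. A convex $L$-Lipschitz function on $[-M,M]$ equals a constant plus $\int(x-t)_+\dd\varrho(t)$, for a signed measure $\varrho$ on $[-M,M]$ of total variation at most $3L$. This bounds $\int\psi\dd(\alpha-\alpha')$ as claimed. Exchanging $\alpha$ and $\alpha'$ finishes the proof.
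\end{proof}

We now prove a version of the upper bound for a single pair, which we also need for RFF. Write $\Delta(v):=\big|\norm v_\kappa-\norm v_{\kappa'}\big|$.

\begin{proposition}
\label{prop:local}
Let $p\ge2$, and let $\frac12(\bbP+\bbQ)=\sum_{i\le N}m_i\delta_{\mu_i}$ with distinct $\mu_i$ and $m_i>0$. Put $v_i=\mu_i-\sum_jm_j\mu_j\in\B$. Suppose that $D\ge\max(D_\kappa,D_{\kappa'})$, $0<\eta\le D$, and
\begin{equation}
\label{eq:local}
\eta_1:=\sup_{|h|=1}\Delta\Big(\sum_i\sqrt{m_i}\,h_iv_i\Big)\le\eta,
\qquad
\eta_2:=\Big(\sum_{i,j}m_im_j\Delta(\mu_i-\mu_j)^2\Big)^{1/2}\le\eta .
\end{equation}
Then $|\V^\kappa(\bbP,\bbQ)-\V^{\kappa'}(\bbP,\bbQ)|\le C_pD^{p-1}\eta\log^{(p+1)/2}(eD/\eta)$.
\end{proposition}

\begin{proof}
Put $\mathcal L=\log(eD/\eta)\ge1$ and $M=2D\sqrt{p\mathcal L}$.

\emph{Step 1 (coupling).} Apply Lemma~\ref{lem:coupling} to $K_{ij}=\sqrt{m_im_j}\ip{v_i}{v_j}_\kappa$ and its analogue for $\kappa'$. Set $Y_i=X_i/\sqrt{m_i}$ and $Y_i'=X_i'/\sqrt{m_i}$. Then \eqref{eq:hypY} holds. The vectors $Y$ and $Y'$ have the laws of $(\ip f{v_i})_i$ under the two kernels, and their coordinates have variance at most $D^2$.

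Let $a_i,b_i\le2m_i$ be the weights of $\bbP,\bbQ$. Put $\alpha=\sum a_i\delta_{Y_i}$ and $\beta=\sum b_i\delta_{Y_i}$, and define $\alpha',\beta'$ from $Y'$. A common translation does not change $\W_p$, so
\[
\V^\kappa(\bbP,\bbQ)=\E\,\W_p^p(\alpha,\beta),\qquad \V^{\kappa'}(\bbP,\bbQ)=\E\,\W_p^p(\alpha',\beta').
\]

\emph{Step 2 (Fourier bound).} We insert into $S_M(\alpha,\alpha')$ the identity
\[
(y-t)_+=\frac{y-t}2+\frac1\pi\int_0^\infty\frac{1-\cos(\lambda(y-t))}{\lambda^2}\dd\lambda
\]
and bound each part uniformly in $|t|\le M$.
\begin{itemize}[leftmargin=15pt]
\item The linear term contributes $\frac12|\sum a_i(Y_i-Y_i')|$, whose mean is at most $\eta$ by \eqref{eq:hypY}.
\item For $\lambda<\eta/M^2$, the integrand lies in $[0,y^2+M^2]$. Since $D\le M$, this range contributes at most $C\eta$ in expectation.
\item For $\lambda>1/\eta$, the integrand lies in $[0,2/\lambda^2]$, and the contribution is at most $C\eta$.
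\item In between, use $|\int\cos(\lambda(y-t))\dd(\alpha-\alpha')|\le|\int e^{\ii\lambda y}\dd(\alpha-\alpha')|$. By Lemma~\ref{lem:char}, the expected contribution is at most $\sqrt5\,\eta\log(M^2/\eta^2)$.
\end{itemize}
Since $\log(M/\eta)\le C_p\mathcal L$, we obtain $\E S_M(\alpha,\alpha')\le C_p\eta\mathcal L$. The same holds for $\beta,\beta'$.

\emph{Step 3 (clipping).} Let $\bar y$ be the point of $[-M,M]$ nearest to $y$, and let bars on measures denote pushforwards by this map. By Cauchy--Schwarz and the Gaussian tail bound,
\[
\E|Y_i-\bar Y_i|^p\le\E\big[|Y_i|^p\mathbf 1_{|Y_i|>M}\big]\le C_pD^pe^{-M^2/(4D^2)}\le C_p\eta^p .
\]
By the triangle inequality, $(\E\W_p^p(\alpha,\beta))^{1/p}$ and $(\E\W_p^p(\bar\alpha,\bar\beta))^{1/p}$ differ by at most $C_p\eta$. Both are at most $C_pD$, so clipping changes $\E\W_p^p(\alpha,\beta)$ by at most $C_pD^{p-1}\eta$. The same holds for the primed measures.

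\emph{Step 4 (conclusion).} For $|t|\le M$ we have $(\bar y-t)_+=(y-t)_+-(y-M)_+$, so clipping at most doubles $S_M$. Applying Lemma~\ref{lem:stoploss} once in each argument gives
\[
\E\big|\W_p^p(\bar\alpha,\bar\beta)-\W_p^p(\bar\alpha',\bar\beta')\big|\le C_pM^{p-1}\eta\mathcal L\le C_pD^{p-1}\eta\,\mathcal L^{(p+1)/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:transfer}]
Take $\bbP,\bbQ$ finitely supported. If $|h|=1$, then $\sum_i\sqrt{m_i}|h_i|\le1$. As $\B$ is convex and symmetric, $\sum_i\sqrt{m_i}h_iv_i\in\B$. Hence $\eta_1,\eta_2\le\eta(\kappa,\kappa')$, and Proposition~\ref{prop:local} applies.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:transfer}}

\begin{proof}
Let $p\ge1$. By symmetry and scaling, assume $D=D_\kappa=1$. Write $\Err=\Err_p(\kappa,\kappa')$; constants in $O(\cdot)$ depend only on $p$. Since $\eta\le1$, we may assume that $\Err$ is below a small constant depending on $p$. We must show that $\Delta(v)=O(\Err)$ for every $v\in\B$.

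\emph{Step 1 (Dirac tests).} By \eqref{eq:dirac} and $|x^p-y^p|\ge|x-y|\max(x,y)^{p-1}$ for $x,y\ge0$,
\begin{equation}
\label{eq:diractest}
\Delta(w)\,\max(\norm w_\kappa,\norm w_{\kappa'})^{p-1}=O(\Err)\qquad\text{for all }w\in3\B .
\end{equation}
Choose $u\in\B$ with $\norm u_\kappa=1$. Write $v=bu+w$ with $b=\ip uv_\kappa\in[-1,1]$. Then $w\in2\B$, $\ip uw_\kappa=0$ and $c:=\norm w_\kappa\le1$. Applying \eqref{eq:diractest} to $u$ and $u\pm w$, and polarizing, gives $\norm u_{\kappa'}=1+O(\Err)$ and $\ip uw_{\kappa'}=O(\Err)$.

Let $Z_1,Z_2$ be independent standard normals. The pair $(\ip fu,\ip fw)$ has the law of $(Z_1,cZ_2)$ under $\kappa$. Under $\kappa'$ it has the law of $(a'Z_1,b'Z_1+c'Z_2)$, with $a'=1+O(\Err)$, $b'=O(\Err)$ and $0\le c'\le2$. Since $\norm v_\kappa=|(b,c)|$ and $\norm v_{\kappa'}=|(ba'+b',c')|$, it remains to show that $|c-c'|=O(\Err)$.

\emph{Step 2 (a two-atom test).} Let $g(t)=\E\big||Z_1|-t|Z_2|\big|^p$. By dominated convergence, $g$ is $C^1$ on $[0,\infty)$, with $g'(0)=-p\gamma_{p-1}\gamma_1<0$. Fix $t_0=t_0(p)>0$ such that $g'\le g'(0)/2$ on $[0,t_0]$.

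If $\max(c,c')\ge t_0$, then \eqref{eq:diractest} gives $|c-c'|\le\Delta(w)+|b'|=O(\Err)$.

Otherwise, write $u=\mu_1-\mu_2$ and $w=2(\mu_3-\mu_4)$ with $\mu_i\in\PO$, and let $\bar\mu=\frac14\sum_i\mu_i$. Then $\bar\mu\pm u/8$ and $\bar\mu\pm w/8$ are probability measures. Let $\bbP$ give weight $\frac12$ to each of the first two, and $\bbQ$ to each of the last two. Monotone matching shows that a slice $f$ costs $8^{-p}\big||\ip fu|-|\ip fw|\big|^p$. Hence
\[
\V^\kappa(\bbP,\bbQ)=8^{-p}g(c),\qquad\V^{\kappa'}(\bbP,\bbQ)=8^{-p}g(c')+O(\Err).
\]
So $|g(c)-g(c')|=O(\Err)$, and $|c-c'|=O(\Err)$ by the choice of $t_0$.
\end{proof}

\subsection{Covariance transfer}

We follow the interpolation scheme of \citet{chatterjee}, replacing the soft maximum by smoothed quantiles. Their smoothing error in $L^p(0,1)$ does not grow with the number of atoms.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
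By \eqref{eq:dirac}, $\Err_p(\kappa,\kappa')\le C_pD^{p-1}\sup|\VSW_p^\kappa-\VSW_p^{\kappa'}|$. It therefore suffices to prove the first upper bound and the second lower bound. Assume $\varepsilon>0$, and let $\bbP=\sum_{i\le N}a_i\delta_{\mu_i}$ and $\bbQ=\sum_{i\le N}b_i\delta_{\mu_i}$.

\emph{Smoothed quantiles.} Fix $h>0$ and let $\Phi(x)=(1+e^{-x})^{-1}$, so that $|\Phi''|\le\Phi'$. For $y\in\R^N$ and $u\in(0,1)$, define $q_a=q_a(u,y)$ by $\sum_ia_i\Phi(x_i)=u$, where $x_i=(q_a-y_i)/h$. This is the quantile function of $\sum a_i\delta_{y_i}$ convolved with a logistic law of scale $h$. Differentiating implicitly in $y$, with $\psi_i=\Phi''(x_i)/\Phi'(x_i)\in[-1,1]$, gives
\[
\partial_iq_a=w_i:=\frac{a_i\Phi'(x_i)}{\sum_ka_k\Phi'(x_k)},\qquad
\partial_jw_i=\frac{w_i}h\Big(\psi_i(w_j-\mathbf 1_{i=j})-\sum_kw_k\psi_k(w_j-\mathbf 1_{k=j})\Big).
\]
Thus $\sum_i|\partial_iq_a|=1$ and $\sum_{i,j}|\partial_i\partial_jq_a|\le4/h$. The same holds for $q_b$.

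Let $\rho(x)=(x^2+h^2)^{p/2}$ and $F(y)=\int_0^1\rho(q_a-q_b)\dd u$. By the quantile formula for $\W_p$ and the triangle inequality,
\begin{equation}
\label{eq:smoothing}
\Big|F(y)^{1/p}-\W_p\Big(\sum a_i\delta_{y_i},\sum b_i\delta_{y_i}\Big)\Big|\le C_ph .
\end{equation}
We have $|q_a-q_b|\le2\norm y_\infty$, which justifies differentiation under the integral and shows that $F$ has polynomial growth. Also $|\rho'|\le p\rho^{1-1/p}$ and $|\rho''|\le p^2\rho^{1-1/p}/h$. By Jensen's inequality,
\[
\sum_{i,j}|\partial_i\partial_jF|\le\int_0^1\Big(4|\rho''|+\frac8h|\rho'|\Big)(q_a-q_b)\dd u\le\frac{C_p}h\,F^{1-1/p}.
\]

\emph{Interpolation.} Let $Y,Y'$ be independent, with the laws of $(\ip f{\mu_i})_i$ under $\kappa,\kappa'$. Their covariances $K,K'$ differ by at most $\varepsilon$ entrywise. For $G(t)=\E F(\sqrt t\,Y+\sqrt{1-t}\,Y')>0$, Gaussian integration by parts and Jensen's inequality give
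\[
|G'(t)|=\Big|\frac12\sum_{i,j}(K_{ij}-K_{ij}')\,\E\,\partial_i\partial_jF\Big|\le\frac{C_p\varepsilon}h\,G(t)^{1-1/p}.
\]
Hence $|G(1)^{1/p}-G(0)^{1/p}|\le C_p\varepsilon/h$. Combine this with \eqref{eq:smoothing} and take $h=\sqrt\varepsilon$.

\emph{Sharpness.} As $\Om$ is infinite and compact, there are $x\ne y$ with $\norm{\delta_x-\delta_y}_\kappa\le\sqrt\varepsilon$. Choose $g\in C(\Om)$ with $|g|\le1$, $g(x)=1$ and $g(y)=-1$, and put $\kappa'=\kappa+\varepsilon\,g\otimes g$. Then $\norm{\kappa-\kappa'}_\infty=\varepsilon$ and $\norm{\delta_x-\delta_y}_{\kappa'}\ge2\sqrt\varepsilon$. So $\eta(\kappa,\kappa')\ge\sqrt\varepsilon$, and the lower bound of Theorem~\ref{thm:transfer} applies.
\end{proof}

\subsection{The mixture gap and random Fourier features}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $f$. Let $x_1\le x_2$ be the projections of $\mu,\nu$, let $y_1\le y_2$ be those of $\mu_0,\mu_1$, and put $c(x)=|x|^p$. By monotone matching, this slice contributes
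\[
\tfrac14\big[c(x_1-y_2)+c(x_2-y_1)-c(x_1-y_1)-c(x_2-y_2)\big]=\frac14\int_{x_1}^{x_2}\!\!\int_{y_1}^{y_2}c''(x-y)\dd y\dd x .
\]
Since $c''$ is even and nondecreasing on $[0,\infty)$, the inner integral is at least $2p\big((y_2-y_1)/2\big)^{p-1}$. It is at most $2p\max_{i,j}|x_i-y_j|^{p-1}$.

The upper bound now follows from Cauchy--Schwarz, because the maximum is over four centered Gaussians of variance at most $D_\kappa^2$. For the lower bound, $\Pr(|Z|<\frac14)\le\frac15$. So with probability at least $\frac35$ we have both $x_2-x_1\ge\frac14\norm{\mu-\nu}_\kappa$ and $y_2-y_1\ge\frac14\norm{\mu_0-\mu_1}_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rff}(i)]
The first inequality is Jensen's. For the second, weak continuity and Fatou's lemma let us take $\bbP,\bbQ$ finitely supported. We use Proposition~\ref{prop:local} with $\kappa'=\kh$ and $D=2\sqrt2$. This $D$ is admissible because $|\ip\xi v|\le2\sqrt2$ on $\B$.

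\emph{Step 1 (the term $\eta_2$).} For $v\in\B$ with $\norm v_\kappa>0$,
\[
\E\,\Delta(v)^2\le\frac{\Var\big(\norm v_{\kh}^2\big)}{\norm v_\kappa^2}\le\frac{\E\ip\xi v^4}{R\norm v_\kappa^2}\le\frac8R .
\]
If $\norm v_\kappa=0$, then $\Delta(v)=0$ almost surely. Hence $\E\eta_2\le\sqrt{8/R}$.

\emph{Step 2 (the term $\eta_1$).} Let $\zeta_r=(\sqrt{m_i}\ip{\xi_r}{v_i})_{i\le N}$. Then $|\zeta_r|^2$ is the variance of $i\mapsto\ip{\xi_r}{\mu_i}$ under $m$, so $|\zeta_r|^2\le2$. Put $K=\E\zeta_1\zeta_1^\top$ and $\widehat K=R^{-1}\sum_r\zeta_r\zeta_r^\top$. For a unit vector $h$, write $x=\sqrt{h^\top Kh}\le\sqrt2$ and $\widehat x=\sqrt{h^\top\widehat Kh}$. Then $\eta_1=\sup_h|x-\widehat x|$.

Fix $u\ge R^{-1/2}$. Consider the grid $\tau=4^ju^2$, $j=0,1,\dots$, stopped at the first value that is at least $2$. It has at most $2R$ points. For each of them, apply Lemma~\ref{lem:oliveira} to $(K+\tau I)^{-1/2}\zeta_r$, with $M^2=2/\tau$ and $t=u/\sqrt\tau\le1$. Outside an event of probability at most $(2R)^3e^{-Ru^2/48}$,
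\[
|\widehat x^2-x^2|\le u\,(x^2+\tau)/\sqrt\tau\qquad\text{for all unit $h$ and all $\tau$ in the grid.}
\]
Given $h$, take the least grid value $\tau\ge x^2$. Then $\sqrt\tau\le2\max(x,u)$, so $|\widehat x^2-x^2|\le4u\max(x,u)$. If $x\ge u$, dividing by $x$ gives $|\widehat x-x|\le4u$. If $x<u$, taking square roots gives $|\widehat x-x|\le2u$. Therefore $\Pr(\eta_1>4u)\le(2R)^3e^{-Ru^2/48}$, and integration yields $\E\eta_1\le C\sqrt{\log(2R)/R}$.

\emph{Step 3 (conclusion).} For each realization of the basis, apply Proposition~\ref{prop:local} with $\eta=\max(\eta_1,\eta_2,R^{-1/2})\le D$. Then $\log(eD/\eta)\le C\log(2R)$, and taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rff}(ii)]
We have $|J^\kappa-J^{\sigma_R}|\le2\Err_p(\sigma_R,\kappa)$, $J^{\sigma_R}=\E J^{\kh}$ and $D_{\kh}\le2\sqrt2$. So for any translation-invariant kernel and any $v\in\B$, Lemma~\ref{lem:gap} gives
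\begin{equation}
\label{eq:criterion}
2\,\Err_p(\sigma_R,\kappa)\ge c_p\norm{\mu_0-\mu_1}_\kappa^{p-1}\norm v_\kappa-C_p\,\E\norm v_{\kh}.
\end{equation}
We construct a $v$ whose spectrum is missed by most draws of the basis.

Let $n\ge R$, and let $x_j=x_0+3\ell j\mathbf e$, $0\le j<2n$, lie on the segment, where $|\mathbf e|=1$. Let $\mu$ and $\nu$ be uniform on the points of even and odd index, and put $v=\mu-\nu=n^{-1}\sum_j(-1)^j\delta_{x_j}$. The matrix $\kappa(x_i,x_j)=e^{-9(i-j)^2/2}$ has off-diagonal row sums below $\frac12$, so $\norm v_\kappa^2\ge1/n$. Take $\mu_0=\delta_{x_0}$ and $\mu_1=\delta_{x_1}$, for which $\norm{\mu_0-\mu_1}_\kappa\ge1$.

Let $\theta_r\in[-\pi,\pi)$ be $3\ell\ip{\omega_r}{\mathbf e}+\pi$ modulo $2\pi$. This is a normal variable of variance $9$ wrapped around the circle, so its density is at most $1$. Summing a geometric series,
\[
X_r:=\ip{\xi_r}v^2\le\frac2{n^2}\Big|\sum_{j<2n}e^{\ii j\theta_r}\Big|^2\le\frac{2\pi^2}{n^2\theta_r^2}.
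\]
For $t=(Rn)^{-1/2}$ we split
\[
\norm v_{\kh}\le\Big(\frac1R\sum_rX_r\mathbf 1_{|\theta_r|\le t}\Big)^{1/2}+\Big(\frac1R\sum_rX_r\mathbf 1_{|\theta_r|>t}\Big)^{1/2}.
\]
The first term vanishes outside an event of probability at most $2Rt$, and its second moment is at most $\norm v_\kappa^2$. The second term has second moment at most $4\pi^2/(n^2t)\le4\pi^2\norm v_\kappa^2/(nt)$. By Cauchy--Schwarz,
\[
\E\norm v_{\kh}\le\Big(\sqrt{2Rt}+\frac{2\pi}{\sqrt{nt}}\Big)\norm v_\kappa\le8\,(R/n)^{1/4}\norm v_\kappa .
\]
Take $n=A_pR$ for a large enough integer $A_p$. The points fit on a segment of length $6A_pR\ell$, and \eqref{eq:criterion} gives $\Err_p(\sigma_R,\kappa)\ge c_p\norm v_\kappa\ge c_p/\sqrt{A_pR}$.
\end{proof}

\subsection{Arbitrary features}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
(i) Assume $\lambda_{R+2}>0$. The span of $\varphi_1,\dots,\varphi_{R+2}$ contains a subspace of dimension $R+1$ whose elements have $\iota$-mean zero. For $g$ on its unit sphere, let $\mu_g=2g_+\iota/\norm g_{L^1(\iota)}\in\PO$. The map $g\mapsto z(\mu_g)$ is continuous from an $R$-dimensional sphere to $\R^R$. By the Borsuk--Ulam theorem, $z(\mu_g)=z(\mu_{-g})$ for some $g$. For this $g$,
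\[
\norm{\mu_g-\mu_{-g}}_\kappa=\frac{2\norm{g\iota}_\kappa}{\norm g_{L^1(\iota)}}\ge\frac{2\sqrt{\lambda_{R+2}}\,\norm g_{L^2(\iota)}}{\norm g_{L^1(\iota)}}\ge2\sqrt{\lambda_{R+2}} .
\]
Choose $\mu_0,\mu_1$ with $\norm{\mu_0-\mu_1}_\kappa=D_\kappa$. The meta-measures $\delta_{\mu_g}$, $\delta_{\mu_{-g}}$ and their average have the same pushforward by $z$. So $A$ returns the same value on the three pairs that define $J^\kappa(\mu_g,\mu_{-g})$, and its error on one of them is at least $\frac12J^\kappa(\mu_g,\mu_{-g})$. Lemma~\ref{lem:gap} concludes.

(ii) The residual $r=f-f_{\le R}$ has kernel $\kappa-\kappa_{\le R}$. Since $|\sqrt{a+x}-\sqrt{a+y}|\le|\sqrt x-\sqrt y|$ for $a,x,y\ge0$,
\[
\Delta(v)\le\Big|\Big(\frac1R\sum_j\ip{r_j}v^2\Big)^{1/2}-\norm v_{\kappa-\kappa_{\le R}}\Big| .
\]
For a finite set $F\subset\B$, the vector $(\ip rv)_{v\in F}$ has the law of $(\ip g{x_v})_{v\in F}$, with $g$ standard Gaussian and $|x_v|=\norm v_{\kappa-\kappa_{\le R}}$. Lemma~\ref{lem:deviation} gives
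\[
\E\max_{v\in F}\Delta(v)\le\frac C{\sqrt R}\,\E\max_{v\in F}|\ip rv|\le\frac{2Ce_R}{\sqrt R}.
\]
Let $F$ increase to the set of differences of a countable dense subset of $\PO$. Continuity of $(\mu,\nu)\mapsto\Delta(\mu-\nu)$ and monotone convergence finish the proof.
\end{proof}

\section{Sobolev Kernels}
\label{app:sobolev}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
The eigenvalues are the numbers $\tau_k$. So $\lambda_j\asymp j^{-1-2s/d}$, and $\varphi_j$ is bounded by $\sqrt2$ and has frequency $O(j^{1/d})$. Also $D_\kappa\asymp1$.

\emph{The KL tail.} The terms $n<j\le2n$ of the KL series form a Gaussian trigonometric polynomial of degree $O(n^{1/d})$ and pointwise variance $O(n^{-2s/d})$. By Bernstein's inequality for trigonometric polynomials, its sup norm is at most twice its largest absolute value on a grid of $O(n)$ points. Its expected sup norm is therefore $O(n^{-s/d}\sqrt{\log 2n})$. Summing over $n=2^iR$, $i\ge0$, shows that the paths are continuous and that
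\begin{equation}
\label{eq:tail}
e_R\lesssim R^{-s/d}\sqrt{\log 2R}.
\end{equation}

\emph{KL truncation.} We have $\norm{\kappa-\kappa_{\le R}}_\infty\le2\sum_{j>R}\lambda_j\lesssim R^{-2s/d}$, so Theorem~\ref{thm:cov} gives the upper bound.

For the lower bound, choose an integer $n\asymp R^{1/d}$ such that the first $R$ frequencies satisfy $|k|_\infty\le n$. The tensor-product de la Vall\'ee Poussin kernel $G$ has $\norm G_{L^1(\iota)}\le3^d$. Its Fourier coefficients equal $1$ for $|k|_\infty\le n$ and $0$ for $|k|_\infty\ge2n$. Thus $v=3^{-d}(\delta_0-G\iota)$ lies in $\B$ and satisfies
\[
\norm v_{\kappa_{\le R}}=0,\qquad\norm v_\kappa^2\ge9^{-d}\sum_{|k|_\infty\ge2n}\tau_k\gtrsim R^{-2s/d}.
\]
The lower bound of Theorem~\ref{thm:transfer} now applies.

\emph{Random Fourier features.} The upper bound is Theorem~\ref{thm:rff}(i). For the lower bound, fix a small $\theta=\theta(p,s,d)>0$. Let $k=(j,0,\dots,0)$, where $j\ge1$ is least with $2R\tau_k\le\theta$. Consecutive weights along an axis are comparable, so $\tau_k\gtrsim\theta/R$.

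The measure $v=\cos\ip k\cdot\,\iota$ lies in $\B$ and has $\norm v_\kappa^2=\tau_k/2$. Moreover $\norm v_{\kh}=0$ unless some $\omega_r=\pm k$, an event of probability at most $\theta$. By Cauchy--Schwarz, $\E\norm v_{\kh}\le\sqrt\theta\,\norm v_\kappa$. For $\theta$ small enough, \eqref{eq:criterion} with $\norm{\mu_0-\mu_1}_\kappa=D_\kappa$ gives $\Err_p(\sigma_R,\kappa)\gtrsim R^{-1/2}$.

\emph{Best features.} The lower bound is Theorem~\ref{thm:features}(i). It covers $\kappa'=\sum_{r\le R}g_r\otimes g_r$, because $\V^{\kappa'}$ depends only on the pushforwards by $z(\mu)=(\ip{g_r}\mu)_{r\le R}$.

For the upper bound, apply Theorem~\ref{thm:features}(ii) and \eqref{eq:tail} with $\lfloor R/2\rfloor$ in place of $R$. They provide a kernel $\kappa'$ of rank at most $R$ with $\eta(\kappa,\kappa')\le\bar\eta$, where $\bar\eta\asymp R^{-1/2-s/d}\sqrt{\log R}$. Theorem~\ref{thm:transfer}, with the upper bounds $\bar\eta$ and $D_\kappa+\bar\eta$, gives $\Err_p(\kappa',\kappa)\lesssim R^{-1/2-s/d}\log^{(p+2)/2}R$.
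\end{proof}

\end{document}
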